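\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eR}{\overline{\mathbb{R}}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\cto}{\stackrel{c}{\to}}
\newcommand{\gto}{\stackrel{g}{\to}}
\newcommand{\hto}{\stackrel{h}{\to}}
\newcommand{\ls}{\limsup\nolimits}
\newcommand{\li}{\liminf\nolimits}
\newcommand{\gls}{g\mbox{-}\!\limsup\nolimits_k}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title{A Short Proof of Sequential Stability in Berge's Maximum Theorem
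via Outer Limits of Attained Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berge's maximum theorem describes how optimal values and optimal solutions
depend on a parameter. Cotrina, Fierro and L\'opez proved two versions of it in
which the data vary as well: the objective functions converge continuously, and
the feasible mappings converge continuously or graphically. We give a short,
self-contained proof of both theorems at full strength. It rests on one
identity: for eventually bounded feasible sets, convergent or not, the upper
limit of the optimal values is the optimal value over the outer limit of the
sets. Empty feasible sets, infinite values and unattained suprema need no
separate treatment.
\end{abstract}

\section{Introduction}

Berge's maximum theorem~\cite{Be63} concerns the maximization of a continuous
function over a nonempty compact set that moves continuously with a parameter.
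It asserts that the optimal value is continuous and that the set of maximizers
is upper semicontinuous. In game theory and dynamic programming, where it is in
constant use, the data are often known only approximately. One then needs a
version in which the function and the constraints are perturbed too.

Results of this kind were obtained by Zolezzi~\cite{Zo84} and by Lignola and
Morgan~\cite{LM92,LM97}. Recently, Cotrina, Fierro and
L\'opez~\cite[Theorems~3.1 and~3.2]{CFL26} treated extended-valued objectives
and feasible mappings with possibly empty values. Their two theorems are our
subject, and we keep their numbering.

The proofs in~\cite{CFL26} follow the classical scheme. They bound the lower
limit of the values through the inner limit of the constraints, bound the upper
limit through the outer limit, and then turn to the solutions. They draw on six
auxiliary propositions, on the calculus of epi- and hypo-limits, and on Cantor's
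intersection theorem. Two reductions to known results are also available. One
may move the constraints into the objective and use epi-convergence (see
Kall~\cite{Ka86} and Rockafellar and Wets~\cite[Chapter~7]{RW09}), or regard the
index as a parameter and use a local maximum theorem (see Feinberg and
Kasyanov~\cite[Theorems~3--5]{FK15}). Both leave the same estimates inside the
quoted theorem, and both need adjustments for empty sets and infinite values.

We look instead at the set of \emph{all} values that the objective attains at
feasible points. Under a boundedness condition, forming this set commutes with
outer limits. Taking suprema gives
\begin{equation}\label{eq:intro}
\limsup_k\ \sup_{x\in\Phi^k(y^k)}u^k(x,y^k)
\;=\;\sup_{x\in\limsup_k\Phi^k(y^k)}u(x,y).
\end{equation}
The identity holds along every subsequence. If the feasible sets converge, its
right side is the same for all subsequences, so the optimal values converge.
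The first theorem therefore needs no separate estimate of a lower limit, no
epi- or hypo-limits, and no distinction of cases. For the convergence statements
of the second we add only that inner limits are closed. This replaces the step
in~\cite{CFL26} that needs compact limiting feasible sets and a maximizer of the
limit problem.

The ingredients of~\eqref{eq:intro} are classical. Images of set limits are
studied in~\cite[Theorems~4.26 and~5.53]{RW09}, the continuity of the supremum
as a function of a set is familiar from hyperspace theory~\cite{Mi51}, and the
extraction of a convergent sequence of feasible points is also the compactness
step of~\cite{CFL26,LM97}. Our contribution is the proof that results from
organizing the argument around this identity.

Section~\ref{sec:2} collects the definitions, and Section~\ref{sec:3} proves the
identity and the two theorems. Section~\ref{sec:4} recalls two uses of them,
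and Section~\ref{sec:5} comments on the scope of the method.

\section{Notation and preliminaries}\label{sec:2}

We regard $\eR=[-\infty,+\infty]$ as a compact metric space and put
$\sup\emptyset=-\infty$. The letter $K$ always denotes an infinite subset
of~$\N$.

Let $C_k$ be subsets of a metric space. The outer limit $\ls_{k\in K}C_k$
consists of the limits of sequences $z^k\in C_k$ indexed by an infinite subset
of $K$; for $K=\N$ we write $\ls_kC_k$. The inner limit $\li_kC_k$ consists of
the limits of sequences with $z^k\in C_k$ for all large $k$. We write $C_k\to C$
if $\li_kC_k=\ls_kC_k=C$. In that case $\ls_{k\in K}C_k=C$ for every $K$, since
this set lies between the other two. The sequence $\{C_k\}$ is \emph{eventually
bounded} if $\bigcup_{k\ge N}C_k$ is bounded for some~$N$.

Given $u\colon\R^{n+m}\to\eR$ and a multifunction $\Phi\colon\R^m\tos\R^n$, the
value function and the solution mapping are
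\[
v(y):=\sup_{x\in\Phi(y)}u(x,y),\qquad
S(y):=\{x\in\Phi(y)\colon u(x,y)=v(y)\}.
\]
Data $u^k,\Phi^k$ define $v^k,S^k$ in the same way. No properness is assumed. We
write $u(D,y):=\{u(x,y)\colon x\in D\}$ and
$\gph\Phi:=\{(y,x)\colon x\in\Phi(y)\}$.

\begin{definition}[\cite{RW09}]\label{def:f}
For functions $f^k,f\colon\R^\ell\to\eR$, we write
\begin{itemize}
\item $f^k\cto f$ (continuous convergence) if $z^k\to z$ implies
$f^k(z^k)\to f(z)$;
\item $f^k\hto f$ (hypo-convergence) if, at each $z$, one has
$\ls_kf^k(z^k)\le f(z)$ for every $z^k\to z$, and $\li_kf^k(z^k)\ge f(z)$ for
some $z^k\to z$.
\end{itemize}
\end{definition}

The second item is the usual sequential form of the convergence of
hypographs~\cite[Proposition~7.2]{RW09}.

\begin{definition}[\cite{CFL26,RW09}]
For multifunctions $\Psi^k,\Psi\colon\R^m\tos\R^n$, we write $\Psi^k\cto\Psi$ if
$y^k\to y$ implies $\Psi^k(y^k)\to\Psi(y)$, and $\Psi^k\gto\Psi$ if
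$\gph\Psi^k\to\gph\Psi$. The multifunction with graph $\ls_k\gph\Psi^k$ is
denoted by $\gls\Psi^k$. We call $\{\Psi^k\}$
\begin{itemize}
\item \emph{eventually uniformly bounded} (eub) when the sequence of ranges
$\{\Psi^k(\R^m)\}$ is eventually bounded;
\item \emph{eventually locally bounded} (elb) when each convergent $\{y^k\}$
gives an eventually bounded sequence $\{\Psi^k(y^k)\}$;
\item \emph{strongly eventually locally bounded} (selb) when it is elb and each
convergent $\{y^k\}$ gives infinitely many nonempty sets $\Psi^k(y^k)$.
\end{itemize}
\end{definition}

A sequence that converges along $K$ becomes a convergent sequence indexed by
$\N$ if we set the missing terms equal to its limit. Hence, if $f^k\cto f$,
\begin{equation}\label{eq:sub}
z^k\to z\ \text{ along }K\quad\Longrightarrow\quad
f^k(z^k)\to f(z)\ \text{ along }K.
\end{equation}
For the same reason,
\begin{equation}\label{eq:gls}
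(\gls\Psi^k)(y)=\bigcup\nolimits_{y^k\to y}\ls_k\Psi^k(y^k).
\end{equation}

\begin{remark}\label{rem:closed}
We record two standard facts. Neither is used to prove Theorem~\ref{thm:c}.
\begin{enumerate}
\item \emph{Inner and outer limits are closed.} With
$d(z,\emptyset)=+\infty$, they are the zero sets of $\ls_kd(\cdot,C_k)$ and
$\li_{k\in K}d(\cdot,C_k)$, and $d(z,C_k)\le d(z,z')+d(z',C_k)$.
\item \emph{If $f^k\cto f$, then $f$ is continuous.} Given $z_j\to z$, choose
$k_1<k_2<\cdots$ so that $f^{k_j}(z_j)$ is within $1/j$ of $f(z_j)$ in the
metric of $\eR$. Then $f(z_j)\to f(z)$ by~\eqref{eq:sub}.
\end{enumerate}
\end{remark}

\section{Main results}\label{sec:3}

Given $y^k\to y$, let $A_k:=u^k(\Phi^k(y^k),y^k)\subset\eR$ be the set of values
attained in the $k$th problem, so that $v^k(y^k)=\sup A_k$. Put
\[
D_K:=\ls_{k\in K}\Phi^k(y^k)\subset\R^n,\qquad
L_K:=\ls_{k\in K}A_k\subset\eR.
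\]
We begin with the result behind~\eqref{eq:intro}. It assumes no convergence of
the feasible sets.

\begin{proposition}\label{prop:key}
Suppose that $u^k\cto u$ and $y^k\to y$. For every $K$,
\[
u(D_K,y)\subset L_K\qquad\text{and}\qquad \sup L_K=\ls_{k\in K}v^k(y^k).
\]
The inclusion is an equality if $\{\Phi^k(y^k)\}$ is eventually bounded.
\end{proposition}

\begin{proof}
Consider the sequences $x^k\in\Phi^k(y^k)$ indexed by infinite subsets of $K$.
Their limits form $D_K$, and the limits of their values $u^k(x^k,y^k)$ form
$L_K$. If such a sequence tends to $x$, its values tend to $u(x,y)$
by~\eqref{eq:sub}. This gives the inclusion. It also gives equality in the
bounded case, where every such sequence has a convergent subsequence.

No element of $L_K$ exceeds $\ls_{k\in K}(\sup A_k)$. If $\alpha$ is smaller
than this number, then $A_k$ meets the compact interval $[\alpha,+\infty]$ for
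infinitely many $k\in K$, so $L_K$ meets it too.
\end{proof}

The theorem on continuously convergent data follows directly.

\begin{theorem}[{\cite[Theorem~3.1]{CFL26}}]\label{thm:c}
Suppose that $u^k\cto u$ and $\Phi^k\cto\Phi$.
\begin{description}
\item[$(a)$] The inclusion $\gls S^k\subset S$ holds.
\item[$(b)$] When $\{\Phi^k\}$ is elb, so is $\{S^k\}$, and $v^k\cto v$.
\item[$(c)$] Assume that $\{\Phi^k\}$ is selb and that, for all $k$ and $y$, the
set $\Phi^k(y)$ is closed and $u^k(\cdot,y)$ is upper semicontinuous. Then
$\{S^k\}$ is selb, each set $(\gls S^k)(y)$ is nonempty and bounded, and each
$S(y)$ is nonempty.
\end{description}
\end{theorem}

\begin{proof}
Take any $y^k\to y$. Then $D_K=\Phi(y)$ for every $K$, so
Proposition~\ref{prop:key} gives
\begin{equation}\label{eq:main}
v(y)\le\ls_{k\in K}v^k(y^k)\quad\text{for every $K$, with equality if
$\{\Phi^k\}$ is elb.}
\end{equation}

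$(a)$ Let $x^k\in S^k(y^k)$ tend to $x$ along some $K$. Then $x\in\Phi(y)$, and
the right side of~\eqref{eq:main} is $u(x,y)$ by~\eqref{eq:sub}. Thus
$x\in S(y)$, which suffices by~\eqref{eq:gls}.

$(b)$ By~\eqref{eq:main}, every subsequence of $\{v^k(y^k)\}$ has upper limit
$v(y)$. Hence $v^k(y^k)\to v(y)$. The sequence $\{S^k\}$ is elb because
$S^k\subset\Phi^k$.

$(c)$ Infinitely many of the sets $\Phi^k(y^k)$ are nonempty and compact. For
these indices $S^k(y^k)\ne\emptyset$, since an upper semicontinuous function
attains its supremum on such a set. So $\{S^k\}$ is selb. Taking $y^k\equiv y$
and using the Bolzano--Weierstrass theorem and~$(a)$, we get
\[
\emptyset\ne\ls_kS^k(y)\subset(\gls S^k)(y)\subset S(y)\subset\Phi(y)
=\ls_k\Phi^k(y).
\]
The last set is bounded because $\{\Phi^k(y)\}$ is eventually bounded.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Constant sequences $u^k\equiv u$ and $\Phi^k\equiv\Phi$ give Berge's
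theorem in Euclidean spaces.
\item Without boundedness, the inclusion in Proposition~\ref{prop:key} can be
strict. In the example $u^k(x,y)=|x|/k$, $\Phi^k\equiv\R$
of~\cite[Remark~3.1]{CFL26}, one has $u(D_K,y)=\{0\}$ and $L_K=[0,+\infty]$.
\end{enumerate}
\end{remark}

We turn to graphically convergent feasible mappings, for which $D_K$ may be a
proper subset of $\Phi(y)$.

\begin{theorem}[{\cite[Theorem~3.2]{CFL26}}]\label{thm:g}
Suppose that $u^k\cto u$ and $\Phi^k\gto\Phi$.
\begin{description}
\item[$(a)$] When $\{\Phi^k\}$ is eub, so is $\{S^k\}$, and $S$ has bounded
range and compact values.
\item[$(b)$] When $\{\Phi^k\}$ is elb, so is $\{S^k\}$, and $v^k\hto v$.
Moreover, each $y$ is the limit of a sequence $\{y^k\}$ for which
$v^k(y^k)\to v(y)$ and $\ls_kS^k(y^k)\subset S(y)$.
\end{description}
\end{theorem}

\begin{proof}
Both boundedness properties pass to $\{S^k\}$ because $S^k\subset\Phi^k$.

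$(a)$ A closed ball that contains the range of $\Phi^k$ for all large $k$
contains the range of $\Phi$, and hence that of $S$. By
Remark~\ref{rem:closed}, $\gph\Phi$ is closed and $u$ is continuous, so each
$S(y)$ is closed.

$(b)$ Fix $y$. For every $y^k\to y$ we have $D_\N\subset\Phi(y)$, so
Proposition~\ref{prop:key} gives
\begin{equation}\label{eq:upper}
\ls_kv^k(y^k)=\sup u(D_\N,y)\le v(y).
\end{equation}
Let $H_k:=\{(z,\lambda)\in\R^m\times\eR\colon\lambda\le v^k(z)\}$. The set
\[
E:=\{\lambda\in\eR\colon(y,\lambda)\in\li_kH_k\}
\]
is closed by Remark~\ref{rem:closed} and contains $-\infty$. It also contains
$u(x,y)$ for each $x\in\Phi(y)$: there are points $(z^k,x^k)\in\gph\Phi^k$
tending to $(y,x)$, and then $(z^k,u^k(x^k,z^k))\in H_k$ tends to $(y,u(x,y))$.
Therefore $E$ contains the supremum $v(y)$. In other words, some $y^k\to y$
satisfies $\li_kv^k(y^k)\ge v(y)$. Together with~\eqref{eq:upper}, this shows
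that $v^k\hto v$, and that $v^k(y^k)\to v(y)$ for this sequence.

Finally, if $x^k\in S^k(y^k)$ tends to $x$ along some $K$, then
$x\in D_\N\subset\Phi(y)$ and, by~\eqref{eq:sub},
$u(x,y)=\lim_{k\in K}v^k(y^k)=v(y)$. Thus $x\in S(y)$.
\end{proof}

Since Proposition~\ref{prop:key} is exact, it also tells us which sequences
$\{y^k\}$ can serve in part~$(b)$. The condition is a sequential relative of
those in~\cite[Proposition~4.4]{BS00} and~\cite[Theorem~6]{FK15}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:g}$(b)$, let $y^k\to y$ and
$v(y)>-\infty$. Then $v^k(y^k)\to v(y)$ if and only if $D_K$ meets $S(y)$ for
every $K$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:key}, the convergence holds if and only if
$\sup u(D_K,y)=v(y)$ for every $K$. The set $u(D_K,y)=L_K$ is closed in $\eR$,
so it contains its supremum unless it is empty. As $D_K\subset\Phi(y)$ and
$v(y)>-\infty$, that supremum is $v(y)$ exactly when $D_K$ meets $S(y)$.
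\end{proof}

\section{Applications}\label{sec:4}

For completeness, we recall two consequences of Theorem~\ref{thm:c}. Both
results, and their reductions to that theorem, come
from~\cite[Section~4]{CFL26}.

\subsection{Generalized Nash equilibria}

Each of finitely many players $\nu$ maximizes a payoff
$\theta_\nu(x_\nu,x_{-\nu})$ over $x_\nu\in X_\nu(x_{-\nu})$, where $x_{-\nu}$
lists the strategies of the others. Let $S_\nu$ be the solution mapping of this
problem. A profile $x$ is an equilibrium if $x_\nu\in S_\nu(x_{-\nu})$ for
all~$\nu$.

\begin{corollary}
If $\theta^k_\nu\cto\theta_\nu$ and $X^k_\nu\cto X_\nu$ for all $\nu$, then the
outer limit of the equilibrium sets of the perturbed games consists of
equilibria of the limit game.
\end{corollary}

\begin{proof}
A point $x$ of the outer limit satisfies $x_\nu\in(\gls S^k_\nu)(x_{-\nu})$ for
all $\nu$. Apply Theorem~\ref{thm:c}$(a)$ to each player.
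\end{proof}

\subsection{Finite-horizon dynamic programming}

Fix a horizon $T$, a factor $\beta\in(0,1]$, a return $r\colon\R^{2m}\to\R$ and
a transition mapping $\Gamma\colon\R^m\tos\R^m$. Let $\Phi(y_0)$ be the set of
plans $x=(y_1,\dots,y_T)$ with $y_{j+1}\in\Gamma(y_j)$ for $0\le j<T$, and let
$u(x,y_0):=\sum_{j=0}^{T-1}\beta^jr(y_j,y_{j+1})$. Data $r^k,\Gamma_k$ of the
same kind define $u^k,\Phi^k$.

\begin{corollary}
If $r^k\cto r$ and $\Gamma_k\cto\Gamma$, then $\gls S^k\subset S$. If also, for
each $1\le j\le T$, the $j$-fold compositions
$\Gamma_k\circ\cdots\circ\Gamma_k$ form an elb sequence, then $v^k\cto v$.
\end{corollary}

\begin{proof}
The sums are finite, so $u^k\cto u$. Whenever $y_j^k\to y_j$, we have
$\Gamma_k(y^k_j)\to\Gamma(y_j)$. Applied stage by stage from $y_0^k\to y_0$,
this shows that subsequential limits of plans in $\Phi^k(y^k_0)$ lie in
$\Phi(y_0)$, and that every plan in $\Phi(y_0)$ is a limit of such plans. Thus
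$\Phi^k\cto\Phi$. The extra hypothesis bounds each stage, so it makes
$\{\Phi^k\}$ elb. Now use Theorem~\ref{thm:c}$(a)$ and~$(b)$.
\end{proof}

\section{Conclusions}\label{sec:5}

We have derived both stability theorems of~\cite{CFL26} from one proposition on
outer limits of attained values. That proposition uses the continuous
convergence of the objectives in full, as both theorems allow. It does not
replace the one-sided estimates of~\cite[Propositions~3.1 and~3.2]{CFL26}
and~\cite{LM97} when only half of that convergence is assumed. In return, it
computes the upper limit of the optimal values for eventually bounded feasible
sets even when those sets do not converge.

\end{document}
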